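# The Critical Stability Margin and a Sharp Single-Root Threshold for the Maximum Overhang Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stack of $N$ identical frictionless blocks can overhang a table by order $N^{1/3}$, but the classical model lets forces act at block corners. Zha, Zhuang, and Chang introduced a stability margin $\eta$ that keeps every contact force at distance at least $\eta/2$ from the edges. We ask how large a margin the cube-root law tolerates. With $\delta=1-2\eta\ge0$, we prove that the maximum overhang lies between $c(\delta N)^{1/3}$ and $C(\delta+1/N)^{\alpha}N^{1/3}$ for absolute constants $c,C,\alpha>0$. The order is thus $N^{1/3}$ exactly when $\eta<1/2$, and the coefficient vanishes polynomially at the critical margin. For stacks with one block on the table, we locate a sharp threshold. The harmonic stack is exactly optimal when $113\le N\le 1/(8\delta^2)$, whereas overhang of order at least $(\delta N)^{1/3}$ is attainable once $N\ge(1+\theta)/(8\delta^2)$, for any fixed $\theta>0$. At the threshold, one block on the table gives overhang $O(\log N)$ and several give $\Omega(N^{1/6})$.

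**Keywords:** Maximum overhang problem, Stability margin, Phase transition, Single-root stacks, Mass movement

## 1 Introduction

The maximum overhang problem asks how far $N$ frictionless unit blocks can reach beyond the edge of a table. A single column reaches $\frac12H_N$, where $H_N=\sum_{i\le N}1/i$. General stacks reach order $N^{1/3}$ [2], and no more [3].

Zha, Zhuang, and Chang [1] recently added a stability margin $\eta\in[0,1)$ to the model: a block may transmit forces only through its central core of length $1-\eta$. They studied *single-root* stacks, which have one block on the table, and their computations concern $\eta=0$. They also noted that single-root stacks with $\eta\ge1/2$ are columns. The growth is therefore a cube root at one end of the interval $0\le\eta\le1/2$ and logarithmic at the other. Where does the transition occur, and how abrupt is it?

Rescaling does not answer this question. A margin shortens the cores but not the spacing between the blocks of a layer. Near $\eta=1/2$, a block can barely carry two others, so that even adding one block to the width of a stack requires a heavy load.

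### 1.1 Related Work

**Overhang Bounds and Constructions.** Paterson and Zwick [2] obtained overhang about $0.57N^{1/3}$ from parabolic brick walls. Paterson, Peres, Thorup, Winkler, and Zwick [3] proved the upper bound $6N^{1/3}$. For $0<\eta<1/2$, this bound remains valid, and [1] gives structural reductions and a bound for spinal stacks. We know of no earlier superlogarithmic lower bound at a fixed positive margin. Whether several blocks on the table can outperform one is Open Problem 2 of [1].

**Mass Movement and Multiscale Estimates.** Our walls follow the brick pattern of [2], and our rounds imitate the toppling moves of controlled diffusion [4]. From [3] we take the description of forces as moving masses, the freezing of block weights, and the spread functional. Our upper bound rests on the observation that a corrected spread is almost conserved near $\eta=1/2$. To exploit it, we use three standard analytic devices: sliding parabolas, as in [5], the double envelope of Lasry and Lions [6], and pigeonholing over scales, as in quantitative differentiation [7]. All facts needed about them are proved here.

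### 1.2 Main Contributions and Paper Organization

Write $\delta=1-2\eta$. We make four contributions.

1. **Cube-root overhang below the critical margin:** For every $\eta<1/2$ and every $N$, we construct stacks with overhang $\Omega((\delta N)^{1/3})$.
2. **Continuity of the transition:** For $\eta\le1/2$, every stack has overhang $O((\delta+1/N)^\alpha N^{1/3})$. The exponent $\alpha>0$ is small, and we do not determine the exact power of $\delta$.
3. **A sharp single-root threshold:** The single-root optimum jumps from the harmonic value to $\Omega(N^{1/6})$ as $8\delta^2N$ crosses $1$.
4. **Separation of single-root and general stacks:** At $8\delta^2N=1$, general stacks reach exponentially farther than single-root stacks. This answers Open Problem 2 of [1] affirmatively in the model with margins. The case $\eta=0$ remains open.

Section 2 fixes the model, Section 3 proves the optimality of the harmonic stack, Section 4 gives the constructions, and Section 5 gives the upper bound. Section 6 collects the results and Section 7 concludes. Appendix A contains the longer proofs.

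## 2 Problem Formulation

We use the model of [1]. Blocks have unit length and unit weight and lie in horizontal layers. Block $i$ has center $X_i$, and centers in one layer are at least $1$ apart. The table occupies $x\le0$. Set
$$\epsilon=\eta/2,\qquad w=(1-\eta)/2,\qquad \delta=1-2\eta=4w-1 .$$
The *core* of block $i$ is $[X_i-w,X_i+w]$. Two blocks in consecutive layers may exchange a compressive vertical force at a common point of their cores. The table may push a block of the first layer at a point of its core with $x\le-\epsilon$. A stack is *$\eta$-stable* if such forces put every block in force and moment equilibrium. Its *overhang* is $\max_i X_i+\frac12$.

Let $z^\circ(N,\eta)$ be the supremum of the overhang over all $\eta$-stable $N$-block stacks, and let $z^*(N,\eta)$ be the supremum over single-root ones. The harmonic column gives $z^\circ\ge z^*\ge wH_N$.

Given balancing forces, a *contact* means a positive force, and a block *carries* the blocks above it with which it has a contact. Let $t_i$ be the total force on block $i$ from below, and let $y_i$ be the position of its resultant.

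**Lemma 1 (Resultants and Contact Spacing).** *Every block satisfies $|y_i-X_i|\le w(1-1/t_i)$. If $\eta>0$, each face of a block has at most two contacts, and the distance between two such contacts lies in $[\eta,1-\eta]$.*

*Proof.* The forces on the upper face total $t_i-1$ and act within $w$ of $X_i$, which gives the first claim. Three blocks of one layer cannot all have centers within $2w<1$ of $X_i$. Two contacts on one face lie in a core of length $1-\eta$, and also in two different cores of one layer, which are at least $\eta$ apart. ∎

## 3 Structural Results for Single-Root Stacks

When $\delta$ is small, a column can fork into two. We show that the branches can neither separate nor fork again unless the load is at least about $1/(8\delta^2)$.

**Theorem 2 (Optimality of the Harmonic Stack).**

(i) *If $\delta>0$, $N\ge113$, and $8\delta^2N\le1$, then $z^*(N,\eta)=wH_N$.*

(ii) *If $\eta>1/2$, then $z^\circ(N,\eta)=wH_N$ for every $N$.*

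*Proof.* In part (i) we have $\delta\le1/30$. Call a layer a *tight pair* if it consists of a left block $A$ and a right block $B$ with $y_B-y_A\le2w$. Since $X_B-X_A\ge1$, Lemma 1 gives
$$y_B\le X_B-w+\delta,\qquad y_A\ge X_A+w-\delta,\qquad \frac w{t_A}+\frac w{t_B}\le\delta. \tag{1}$$

*Step 1: Every layer is a single block or a tight pair.* This holds for the layer above a single block, by Lemma 1. Consider a tight pair, and suppose that $B$ carries two blocks $C$ and $D$, with $D$ on the right. Then $B$ is the only support of $D$, and
$$X_D-y_D\ge(X_B-2w+1)-(X_B+w)=w-\delta .$$
Hence $t_D\ge w/\delta$. The point $y_D$ is at least $\eta$ from the left end of the core of $B$. Taking moments about that end and using (1), we get $\delta t_B\ge\eta t_D$. Therefore
$$t_B\ge\frac{\eta w}{\delta^2}=\frac1{8\delta^2}-\frac18>N-1,$$
which is impossible. So $B$ carries at most one block, and by symmetry so does $A$. By (1) we have $y_B<X_B$, so the force on the upper face of $B$ acts to the left of $y_B$. Likewise, the force on the upper face of $A$ acts to the right of $y_A$. The next layer is thus a single block or a tight pair.

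*Step 2: A monotone quantity.* Let $m$ be the number of blocks in or above a given layer, and let $Y$ be their center of mass. Let $Y'$ be the corresponding value for the next layer. We claim that $Y+wH_m$ does not increase upward.

For a single block with center $X$, we have $(m-1)(Y'-Y)=Y-X\le w(m-1)/m$, which proves the claim.

For a tight pair, $t_A+t_B=m$ and $Y-y_A\le2w(1-t_A/m)$. Hence
$$\begin{aligned}(m-2)(Y'-Y)&=2Y-X_A-X_B\le2(Y-X_A)-1\\&\le2w+\delta-\frac{4wt_A}m-\frac{2w}{t_A}\le 2w+\delta-4w\sqrt{2/m}.\end{aligned}$$
Here $\delta\le(8m)^{-1/2}\le w\sqrt{2/m}$, and (1) gives $m\ge4w/\delta\ge31$. The last expression is therefore at most $w(2-4/m)$, so $Y'-Y\le2w/m\le w(H_m-H_{m-2})$.

*Step 3: The overhang.* A single block has $X\le Y+w(1-1/m)\le Y+w(H_m-1)$. A tight pair has $X_B\le Y+3w\le Y+w(H_m-1)$, because $H_{31}>4$. In the first layer $Y\le-\epsilon$. By Step 2, every block satisfies $X+\frac12\le wH_N-w-\epsilon+\frac12=wH_N$.

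For part (ii), Lemma 1 allows only one contact on each face. The stack splits into independent columns, and the single-block cases of Steps 2 and 3 apply to each. ∎

## 4 Wall Constructions

Throughout this section $0<\delta\le1$. We build stacks from the bottom, keeping track of the loads that the unbuilt part must supply.

### 4.1 States, Rounds, and Shifts

*Sites* are the points of a lattice of spacing $\frac12$. A block centered midway between two adjacent sites *covers* them, and its core extends $\delta/4$ beyond each. We record a force $f$ acting at signed distance $g/f$ from a site as a force $f$ and a *couple* $g$ at that site. If $|g|\le\delta f/4$, the force lies in the core of every block covering the site.

Use the subscripts $-$ and $+$ for the left and right sites of a block, and primes for its upper face. Equilibrium of the block is equivalent to
$$f'_-=f_--\tfrac12+\varphi,\qquad f'_+=f_+-\tfrac12-\varphi,\qquad \varphi=2(g'_--g_-+g'_+-g_+). \tag{2}$$
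We call $\varphi$ the leftward *flow* in the block.

Consecutive sites $1,\dots,m$ can be covered by two rows of touching blocks. The *inner row* pairs them as $(1,2),(3,4),\dots$, and the *outer row* as $(0,1),(2,3),\dots$. A block that covers only one of the $m$ sites is *lone*. A *state* is a partial stack, topped by one of these rows, that is $\eta$-stable under downward loads $f_1,\dots,f_m\ge0$ at the sites. Two operations extend a state.

**Rounds.** Choose reals $\tau_1,\dots,\tau_m$ with $\tau_1=\tau_m=\frac12$, and put $f=\tau=0$ at all other sites. Lay the inner and outer rows in either order. Between them, give site $j$ the couple $-\tau_j/2$ if it is the left site of the lower block, and $\tau_j/2$ otherwise. By (2), every block of both rows has flow $\tau_+-\tau_-$. In particular, the unused site of a lone block keeps load zero. The round is valid if the forces between the two rows satisfy $f_j\ge2|\tau_j|/\delta$ and the final loads are nonnegative.

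**Shifts.** Lay the row in which $m$ is a right site. On it lay a copy displaced by $h\ge0$, with each block carried by its twin, and displace the lattice by $h$. By (2), each covered site loses $1$, and each pair of twins has flow $2h(f_-+f_+-1)$. If the initial loads are at least $\frac12$ and the final loads are nonnegative, the force between twins lies in both cores, so the shift is valid. A lone block on the left is allowed if $f_1\ge1+1/\delta$, since its upper force then acts $1/(4(f_1-1))\le\delta/4$ beyond site $1$. In that case the state gains a new leftmost site.

### 4.2 Transport and Widening

Call a load vector *$q$-safe* if $f_1\ge3/\delta$ and $f_j\ge q$ for all $j\ge2$.

**Lemma 3 (Transport).** *Let $m$ be even and $q\ge8/\delta$. Let $\Phi_1,\dots,\Phi_{m-1}$ have nonnegative sum, and let $n\ge32\sum_j|\Phi_j|/(\delta q)$ be a positive integer. Form $f'$ from $f$ by moving $\Phi_j$ from site $j+1$ to site $j$ for each $j$, subtracting $2n$ at every site, and subtracting a further $n/2$ at sites $1$ and $m$. If $f$ and $f'$ are $q$-safe, then $4n$ rows extend any state with loads $f$ to a state with loads $f'$ whose top row is inner.*

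Appendix A.1 proves this by alternating shifts and rounds. The next lemma shows that the obstruction in Theorem 2 disappears just above the load $1/(8\delta^2)$.

**Lemma 4 (Widening).** *For every $\theta>0$ there is $C_\theta$ with the following property. Suppose that a state has $m$ even, $f_1\ge(1+\theta)/(8\delta^2)$, and $C_\theta/\delta\le f_j\le f_1$ for all $j$. Then at most $27$ rows extend it to a state on sites $0,\dots,m$ with $f_0\ge3/\delta$, and each load changes by $O(1/\delta)$.*

The construction, given in Appendix A.2, shears the wall almost as far as the cores permit.

**Theorem 5 (Cube-Root Lower Bounds).** *Let $0\le\eta<1/2$.*

(i) *There is an absolute constant $c>0$ such that $z^\circ(N,\eta)\ge c(\delta N)^{1/3}$ for all $N$.*

(ii) *For every $\theta>0$ there is $c_\theta>0$, independent of $\eta$, such that $z^*(N,\eta)\ge c_\theta(\delta N)^{1/3}$ whenever $8\delta^2N\ge1+\theta$.*

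Both constructions gather almost all of the load at the left end of a wall, which pushes the wall to the right. Appendix A.3 gives the details.

## 5 Corrected Spread and the Upper Bound

### 5.1 Processes and Flux

A *process* is a finite sequence of finitely supported nonnegative measures $\mu_t$ on $\mathbb R$, where $\mu_t-\mu_{t-1}$ has zero mass and zero first moment and is supported in a closed interval $I_t$ of length $1$. *Move $t$* is *located* at the midpoint of $I_t$. The *potential*
$$V_t(x)=\int(y-x)_+\,d\mu_t(y)$$
is convex, with $V_t''=\mu_t$. Let $p_t$ be its right derivative. Move $t$ changes the potential only in the interior of $I_t$, and by at most $\mu_t(I_t)/4$. For $s>0$,
$$s\,\mu_t[x-s,x+s]\le V_t(x+2s)+V_t(x-2s)-2V_t(x)\le2s\,\mu_t[x-2s,x+2s]. \tag{3}$$

The *corrected spread* of a measure and the *defect* of move $t$ are
$$Q(\mu)=\sum_{y<y'}(y'-y)\,\mu\{y\}\mu\{y'\}+\frac14\sum_y\mu\{y\}^2,\qquad e_t=Q(\mu_t)-Q(\mu_{t-1}).$$
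The first sum is the spread of [3]. Mass outside $I_t$ does not contribute to $e_t$. Two masses $m_1,m_2$ at distance $D$ have
$$Q=\tfrac14(m_1+m_2)^2+m_1m_2\left(D-\tfrac12\right). \tag{4}$$
For two contacts on one face, Lemma 1 gives $|D-\frac12|\le\delta/2$. A heavily loaded block therefore almost conserves $Q$.

To localize this conservation law, define for $t\le u$ the *flux*
$$J_{t,u}(x)=\int_{(-\infty,x]}(V_u-V_t)\,d(\mu_t+\mu_u)+\frac14\sum_{y\le x}\big(\mu_u\{y\}^2-\mu_t\{y\}^2\big)-\sum_{\substack{t<v\le u\\ I_v\subset(-\infty,x]}}e_v .$$

**Lemma 6 (Flux Identities).**

(i) *For $t\le u\le v$,*
$$J_{t,v}-J_{t,u}-J_{u,v}=(p_v-p_u)(V_u-V_t)-(p_u-p_t)(V_v-V_u).$$

(ii) *The function $J_{t-1,t}$ vanishes outside $I_t$, and $|J_{t-1,t}|\le\mu_t(I_t)^2$.*

(iii) *If $\mu_t$ and $\mu_u$ give $(x,x']$ mass at most $M$, then*
$$\Big|J_{t,u}(x')-J_{t,u}(x)-\int_{(x,x']}(V_u-V_t)\,d(\mu_t+\mu_u)\Big|\le\frac{M^2}4+\sum|e_v|,$$
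*where the sum runs over the $v\in(t,u]$ for which $I_v$ has its right end in $(x,x']$.*

*Proof.* By parts, the integral in $J_{t,u}(x)$ equals $(p_t+p_u)(V_u-V_t)(x)-\int_{-\infty}^x(p_u^2-p_t^2)$. Every term of $J$ except this first product is additive in time, which gives (i).

The spread of $\mu_t$ is $\int V_t\,d\mu_t$. Also $\int V_u\,d\mu_t=\int V_t\,d\mu_u$, because the masses and first moments agree. Hence, to the right of $I_t$, the first two terms of $J_{t-1,t}$ sum to $e_t$ and cancel the third. To the left of $I_t$ all terms vanish. Within $I_t$, the first two terms are bounded by $\mu_t(I_t)^2/2$ and $\mu_t(I_t)^2/4$, and the third appears only at the right end, where $J=0$. This gives (ii). Part (iii) follows from the definition. ∎

### 5.2 Parabolic Envelopes

Loads may concentrate on a few blocks, and such blocks can produce a large flux. We therefore look for places where the potential is touched from above by a parabola, since the mass near them is controlled at every scale.

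In this subsection, $V_0,\dots,V_n$ are any convex $4$-Lipschitz functions on $[-1,1]$ such that $V_t=V_{t-1}$ outside an open interval of length $\ell$. Suppose that $V_n(x_*)\ge V_0(x_*)+a$ for some $|x_*|\le\frac12$ and $0<a\le1$. Put $\rho=32/a$ and
$$k_t(\zeta)=\max_{u\le t,\ |x|\le1}\Big(V_u(x)-\frac\rho2(x-\zeta)^2\Big),\qquad E_t(x)=\inf_{\zeta\in\mathbb R}\Big(k_t(\zeta)+\frac\rho2(x-\zeta)^2\Big).$$
The *envelope* $E_t$ is nondecreasing in $t$, and the *gap* $\gamma_t=E_t-V_t$ is nonnegative.

With $\bar V=\max_{u\le t}V_u$, the function $E_t-\rho x^2/2$ is the least concave majorant of $\bar V-\rho x^2/2$. Where $E_t>\bar V$, the envelope is locally a convex parabola. Where $E_t=\bar V$, it inherits a supporting line from $\bar V$. So $E_t$ is convex.

Let $f$ be $\gamma_t$, or $E_u-E_t$ with $u\ge t$. Then $f\ge0$ and $f-\rho x^2/2$ is concave. This and (3) give
$$f(x\pm s)\le2f(x)+\rho s^2,\qquad \mu_t[x-s,x+s]\le4\rho s+2\gamma_t(x)/s, \tag{5}$$
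where $\mu_t=V_t''$. The first inequality requires $x\pm s\in[-1,1]$, and the second requires $x\pm2s\in[-1,1]$.

Fix a scale $\sigma\in[\ell,1/40]$ and let $x_i=i\sigma$. The *epoch* $(i,j)$ is the set of times $t$ with $\lfloor E_t(x_i)/(20\rho\sigma^2)\rfloor=j$. It is *active* if it contains a time $t$ with $\gamma_t(x)=0$ for some $x$ satisfying $|x|\le\frac34$ and $|x-x_i|\le\sigma/2$.

**Lemma 7 (Active Epochs).** *At least $c(a)\sigma^{-3}$ epochs are active, where $c(a)>0$ depends only on $a$.*

The proof counts the parabolas crossed by the potential; see Appendix A.4.

### 5.3 Slow Transport

A *box* of radius $r\ge1$ consists of a window $[x-r,x+r]$ and two times $t\le u$ of a process. Its *cost* is the number of moves $v\in(t,u]$ located in the window. A number $M>0$ is *admissible* if the window has mass at most $M$ at all times in $[t,u]$ and the counted moves satisfy $\sum|e_v|\le M^2/r^4$. The box is *quiet* if every admissible $M$ satisfies
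$$|V_u(x)-V_t(x)|\le Mr,\qquad |J_{t,u}(x)|\le M^2r .$$

Unrestricted moves can spread mass over distance $r$ at cost $O(r^3)$. Moves of small defect lose a constant factor over each bounded range of scales.

**Lemma 8 (Gain Across Scales).** *There are absolute constants $s_0\in(0,\frac12)$ and $r_0\ge1/s_0$ such that the following holds for $r\ge r_0$ and $G>0$. Suppose that, for every $s\in[s_0,\frac12]$, all boxes of radius $sr$ and cost at most $\lceil s^3G\rceil$ are quiet, in every process. Then all boxes of radius $r$ and cost at most $4G$ are quiet.*

Appendix A.5 contains the proof. It shows that a cheap, nearly monotone rise of the potential contradicts the conservation law, and that departures from monotonicity at different scales must be paid for separately.

**Proposition 9 (Supercubic Cost).** *There are absolute constants $c_0,\beta\in(0,1)$ such that every box of radius $r$ and cost at most $\lceil c_0r^{3+\beta}\rceil$ is quiet.*

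*Proof.* Define $\beta$ by $s_0^\beta=\frac12$, and put $c_0=r_0^{-4}$ and $g(r)=c_0r^{3+\beta}$. Boxes of cost at most $1$ are quiet by Lemma 6(i) and (ii). This covers all $r$ with $g(r)\le1$, and in particular all $r\le r_0$. Otherwise, assume the claim for radii at most $r/2$ and set $G=g(r)/2$. Then $s^3G\le g(sr)$ for $s\ge s_0$, and $\lceil g(r)\rceil\le4G$. Lemma 8 completes the induction. ∎

Now number the blocks of an $\eta$-stable stack layer by layer. Let $\mu_t$ consist of the forces exerted by the table and blocks $1,\dots,t$ on the remaining blocks, together with *frozen* unit masses at $X_1,\dots,X_t$. By equilibrium, this is a process in which move $t$ is located at $X_t$.

**Corollary 10 (Slow Transport in Stacks).** *Let $0\le\eta\le1/2$. Suppose that either $r=1$, or $r>1$, $\delta r^8\le1$, and $M\ge7r^{12}$. If $\mu_v[x-2r,x+2r]\le M$ for $t\le v\le u$ and $V_u(x)-V_t(x)>Mr$, then at least $c_0r^{3+\beta}$ of the blocks $t+1,\dots,u$ are centered in $[x-2r,x+2r]$.*

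*Proof.* For $r=1$, some block must change $V(x)$. Let $r>1$, so that $\eta>0$, and suppose that there are fewer blocks than claimed. Delete the frozen masses of blocks $1,\dots,t$ from $\mu_t,\dots,\mu_u$. This leaves $V_u-V_t$ unchanged.

If $|X_v-x|\le r$, then $I_v$ contains at most $r^4$ units of frozen mass. The rest of its mass consists of the forces on the lower face of block $v$ before the move, and on its upper face afterwards. By (4) and Lemma 1, each of these force systems, of total $m$, has $|Q-m^2/4|\le\delta M^2/8$. The two totals differ by $1$, and the frozen mass alters each value of $Q$ by at most $2r^4M$. Thus $|e_v|\le\delta M^2/4+5r^4M$.

Summing over at most $r^4$ moves gives $\sum|e_v|\le M^2/r^4$. So $M$ is admissible, which contradicts Proposition 9. ∎

**Theorem 11 (Vanishing Cube-Root Coefficient).** *There are absolute constants $C,\alpha>0$ such that $z^\circ(N,\eta)\le C(\delta+1/N)^\alpha N^{1/3}$ for all $N\ge1$ and $0\le\eta\le1/2$.*

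Appendix A.6 derives this by bounding the distance over which $\max_tV_t$ halves.

## 6 The Phase Diagram

**Theorem 12 (Critical Margin and Single-Root Threshold).**

(a) **Critical margin:** *For fixed $\eta<1/2$, both $z^*(N,\eta)$ and $z^\circ(N,\eta)$ are $\Theta(N^{1/3})$. For $\eta\ge1/2$, both are $o(N^{1/3})$.*

(b) **Continuity:** *For $\eta\le1/2$, the lower and upper limits of $z^*/N^{1/3}$ and $z^\circ/N^{1/3}$ as $N\to\infty$ lie in $[c\delta^{1/3},C\delta^\alpha]$, with absolute constants $c,C,\alpha>0$.*

(c) **Critical window:** *Fix $\lambda>0$, let $\eta=\frac12-\lambda/\sqrt{32N}$, and let $N\to\infty$. If $\lambda\le1$, then $z^*(N,\eta)=wH_N\sim\frac14\ln N$. If $\lambda>1$, then $z^*(N,\eta)=\Omega(N^{1/6})$. For every $\lambda$, $z^\circ(N,\eta)=\Omega(N^{1/6})$.*

*Proof.* Combine Theorems 2, 5, and 11. In part (c), $8\delta^2N=\lambda^2$. ∎

## 7 Conclusion

The cube-root law does not depend on forces at block corners. It survives as long as more than half of each block may bear load. As the core shrinks to half a block, an approximate conservation law drives the coefficient to zero. A single root faces a further obstruction: it needs a load of about $1/(8\delta^2)$ before it can widen beyond two blocks.

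**Open Problems.**

1. **The critical exponent:** Theorem 12(b) leaves the power of $\delta$ between $\alpha$ and $1/3$. What is its true value?
2. **The critical margin itself:** We have shown $z^\circ(N,1/2)=O(N^{1/3-\alpha})$. Is the growth logarithmic?
3. **Multi-root stacks at small margins:** Our separation uses margins near $1/2$. For which $\eta$ does $z^\circ(N,\eta)>z^*(N,\eta)$ hold for some $N$?

## Appendix A Technical Proofs

### A.1 Proof of Lemma 3

Perform $n$ cycles, each consisting of a shift followed by a round that begins with the outer row. Choose $h\ge0$ so that the flows $\varphi_j\ge0$ of the shift, from site $j+1$ to site $j$, sum to $\sum_j\Phi_j/n$. Here $\varphi_j=0$ for even $j$. Define
$$\tau_1=\tfrac12,\qquad \tau_{j+1}-\tau_j=\Phi_j/n-\varphi_j .$$
Then $\tau_m=\frac12$, and the cycle changes the loads by $(f'-f)/n$. The loads between cycles are therefore $q$-safe.

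We have $\sum\varphi_j\le\delta q/32$ and $|\tau_j|\le\frac12+\delta q/16\le\delta q/8$. Before the last row of a cycle, a site $j\ge2$ has lost at most $\frac32+\frac q{32}+\frac q4<\frac q2$. Its force thus exceeds $2|\tau_j|/\delta$. Site $1$ has lost at most $2$, so its force is at least $1/\delta=2\tau_1/\delta$. Every operation is valid. ∎

### A.2 Proof of Lemma 4

Suppose first that $f_1\ge16/\delta^2$. Perform one round on sites $0,\dots,m$, with $f_0=0$, beginning with the row that pairs $(0,1)$. Take $\tau_1=5/\delta$, $\tau_0=\tau_m=\frac12$, and all other $\tau_j=0$. The intermediate forces at sites $0$, $1$, and $m$ are at least $5/\delta-1$, $10/\delta^2$, and $1/\delta$, respectively. The round is valid and leaves $f_0=5/\delta-2\ge3/\delta$.

Otherwise all loads are $O(\delta^{-2})$, and $\delta<16/C_\theta$. Below, $o(1)$ refers to $C_\theta\to\infty$. Fix $\lambda\in(0,1)$ with
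$$\lambda(1+\theta)(1+3\lambda)>4. \tag{6}$$

*The rows.* Lay rows $i=0,\dots,26$, displacing row $i$ to the right by $\delta b_i/4$, where $b_i=2\lambda i$. Even rows pair $(1,2),\dots,(m-1,m)$, and for $i\ge2$ they also contain a lone block with right site $0$. Odd rows pair $(0,1),(2,3),\dots$ and end in a lone block with left site $m$.

Say that a force has *coordinate* $u$ if it acts $\delta u/4$ to the right of its undisplaced site. For bounded $u$ and small $\delta$, the force lies in the core of a block of row $i$ if $u\ge b_i-1$ at a left site, or $u\le b_i+1$ at a right site.

*The forces.* Above row $i<26$, the default coordinate is $b_i+\lambda$, which suits both adjacent rows. Above row $26$ it is $b_{26}$, so that the construction ends in a state on a displaced lattice. There are three exceptions.

1. Above an even row $i<26$, site $1$ has coordinate $b_i-\lambda$.
2. Above an odd row $i$, site $m$ has the coordinate that balances the lone block below it. This is $b_i-\lambda-O(1/(\delta f_m))=b_i-\lambda-o(1)$.
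3. Above an odd row $i$, site $0$ has the coordinate that balances the lone block above it. If $v$ is the default coordinate above row $i+1$, this prescribes a fixed moment $-\frac14+O(\delta)$ about the point with coordinate $v$. The coordinate is thus $v-(1+o(1))/(\delta f_0)$.

These choices balance the lone blocks. In every other block, equilibrium is a linear equation for the flow. It is (2) with an additional $O(\delta)$ from the displacement of the block, and its solution is
$$\varphi=\frac\delta2\big((u'_--u_-)f_-+(u'_+-u_+)f_+\big)+O(1),$$
where the contribution of site $0$ is $O(1)$. Hence all loads change by $O(1/\delta)$, and those at sites $1,\dots,m$ stay positive.

In each odd row the coordinate of site $1$ increases by $4\lambda$. Site $0$ therefore gains
$$2\lambda\delta f_1-O(1)\ge\frac{\lambda(1+\theta)-o(1)}{4\delta},$$
and it loses $1$ in the next row. By (6), $\lambda(1+\theta)>1$, so the thirteen odd rows leave $f_0\ge3/\delta$.

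*The cores.* Each exceptional force is at a left site of row $i$ and a right site of row $i+1$. It must therefore have its coordinate in $[b_i-1,b_{i+1}+1]$. This is clear in cases 1 and 2. In case 3 with $i<25$, we have $v=b_i+3\lambda$, and (6) gives $(1+o(1))/(\delta f_0)<1+3\lambda$. For $i=25$, we have $v=b_i+2\lambda$ and $\delta f_0\ge3$. ∎

### A.3 Proof of Theorem 5

Assume $\theta\le1$, and take $\theta=1$ in part (i). For a small $\kappa=\kappa(\theta)$, put $K=\lfloor\kappa(\delta N)^{1/3}\rfloor$. If $K<6$, the harmonic overhang, which is at least $\frac14$, suffices. Otherwise put $q=\lfloor\theta N/(40K)\rfloor$. We construct stacks with overhang at least $K/4$.

Implicit constants may depend on $\theta$, and $o(\cdot)$ refers to $\kappa\to0$. Since $N\ge K^3/(\kappa^3\delta)$, we have
$$N/q=O(K),\qquad K^2/\delta=o(q),\qquad 1/\delta=o(q^2/N).$$
Both constructions start with total table force $N$, so the total load is always $N$ minus the number of blocks laid. Both lay $O(K^2/\delta)$ rows of $O(K)$ blocks, which is $o(N)$ blocks in all.

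A *standard state of width $k\le K$* has $m=2k$, an inner top row, and $f_2=\dots=f_m=q$. Its load $f_1$ is then an integer, and $f_1\ge(1-\theta/10)N$.

*Completion.* Given a standard state of width $K$, replace the two loads on each top block by a vertical column of the same weight, centered at their resultant. These centers are at least $1$ apart, so we obtain an $\eta$-stable stack of exactly $N$ blocks. Let $z$ be its overhang and $Y$ its center of mass. The leftmost column contains more than half of the blocks and is centered at or to the left of $z-(K-1)$. Hence
$$z\ge Y+(K-1)/2. \tag{7}$$
By equilibrium, $Y$ is the position of the resultant of the table forces.

*Part (i).* Put an inner row of $K$ blocks on the table, with its right end at $0$. All its sites lie in $x\le-\frac14\le-\epsilon$. Give the last site the load $N-K-(2K-1)q$ and every other site the load $q$. Then $Y\ge-\frac14-K/10$.

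Take $n=\lceil64KN/(\delta q)\rceil=O(K^2/\delta)$. The flows in Lemma 3 that lead to a standard state all lie in $[0,N]$, so the lemma applies. Now (7) gives $z\ge K/4$.

*Part (ii).* Begin with one block in a standard state of width $1$, placed so that its table force acts at $-\epsilon$. Then $Y\ge-\frac14$. By (7), it suffices to pass from width $k<K$ to width $k+1$ in $O(K/\delta)$ rows. We do this in four steps.

1. Apply Lemma 4 with $\theta/2$ in place of $\theta$, using $(1-\theta/10)(1+\theta)\ge1+\theta/2$. This creates site $0$.

2. Perform $n_1=\lceil8/\delta\rceil$ rounds, each beginning with the row that pairs $(0,1)$. Take $\tau_1=q/n_1$, $\tau_0=\tau_m=\frac12$, and all other $\tau_j=0$. Since $2\le\tau_1\le\delta q/8$, the load $f_0$ stays at least $3/\delta$ and the rounds are valid. Up to errors $O(1/\delta)$, site $2$ now has load $2q$, and site $0$ and the sites $j\ge3$ have load $q$.

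3. Shift by $h=q/(8N)$. This creates site $-1$, with load at least $q^2/(8N)-1\ge3/\delta$. Every flow is at most $q/4$, so all other loads remain at least $q/2$. The flows among sites $j\ge3$ are at most $q^2/N$.

4. Apply Lemma 3, with $q/2$ in place of $q$ and $n=\lceil192N/(\delta q)\rceil=O(K/\delta)$, to reach a standard state. The required flows across the two leftmost gaps lie in $[N/2,N]$. The absolute values of the other flows sum to at most
$$2K\big(2q+2K(q^2/N+O(n))\big)\le N/10+N/400+o(N)\le N .$$
Thus $\sum\Phi_j\ge0$ and $\sum|\Phi_j|\le3N$, as the lemma requires. ∎

### A.4 Proof of Lemma 7

Let $Z=[x_*-a/16,x_*+a/16]$. For $\zeta\in Z$, the Lipschitz bound gives $k_0(\zeta)\le V_0(\zeta)+a/4$ and $k_n(\zeta)\ge V_n(\zeta)\ge V_0(\zeta)+a/2$. Thus $\int_Z(k_n-k_0)\ge a^2/32$.

Suppose that $\zeta\in Z$ and $k_t(\zeta)>k_{t-1}(\zeta)$. The parabola $\Pi(y)=k_t(\zeta)+\rho(y-\zeta)^2/2$ then touches $V_t$ at a point $x$ with $|x-\zeta|\le4/\rho$. So $|x|\le\frac34$ and $\gamma_t(x)=0$. Assign the increment of $k(\zeta)$ to the epoch $(i,j)$ containing $t$, with $x_i$ nearest to $x$. This epoch is active. The increment is at most $\rho\ell^2/8$, because $V_t$ lies below its chord over the interval where it differs from $V_{t-1}$. Convexity also gives
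$$V_t(y)\ge\Pi(y)-\rho(y-x)^2/2. \tag{8}$$

Let $\Pi$ and $\Pi'$ arise from pairs $(\zeta,t)$ and $(\zeta',t')$ assigned to the same epoch, with $t\le t'$. Since $\Pi'\ge V_t$, inequality (8) gives $\Pi'-\Pi\ge-2\rho\sigma^2$ at $x_i\pm\sigma$. Applied to $\Pi'$, it gives
$$\Pi'(x_i)\le E_{t'}(x_i)+\rho\sigma^2\le E_t(x_i)+21\rho\sigma^2\le\Pi(x_i)+21\rho\sigma^2 .$$
The function $\Pi'-\Pi$ is affine with slope $\rho(\zeta-\zeta')$, so $|\zeta-\zeta'|\le23\sigma$. For a fixed $\zeta$, the increments assigned to the epoch sum to at most $22\rho\sigma^2$. Each active epoch therefore accounts for $O(\rho\sigma^3)$ of the integral. ∎

### A.5 Proof of Lemma 8

Take a box of radius $r$ and cost at most $4G$, with times $0,\dots,n$, and an admissible $M$. Measure lengths in units of $r$ and masses in units of $M$, so that the window becomes $[-1,1]$ and has mass at most $1$. We must prove $|V_n(0)-V_0(0)|\le1$ and $|J_{0,n}(0)|\le1$.

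Below, $o(1)$ refers to $r\to\infty$ with all chosen constants fixed. A move changes the potential on the window by $o(1)$, and the error in Lemma 6(iii) is $o(1)$.

Give each move *weight* $1/G$, so that the box has weight at most $4$. Consider a sub-box of radius $s\in[s_0,\frac12]$ whose mass never exceeds $m$, where $m\ge s^2$. The inequality $m\ge s^2$ makes $m$ admissible. If the sub-box has at most $\lceil s^3G\rceil$ moves, the hypothesis gives, at its center,
$$|\Delta V|\le ms,\qquad |J|\le m^2s. \tag{9}$$
A sub-box of weight $\nu$ can be cut in time into at most $1+\nu/s^3$ such pieces. We use only finitely many radii, all absolute constants, and choose $s_0$ below all of them.

*Step 1: It suffices to control the potential.* Suppose that $|V_t-V_0|\le a$ on $[-\frac12,\frac12]$ for all $t$, where $a$ is small, and put $s=\sqrt a$. Among at least $1/(10s)$ disjoint intervals $[x-2s,x+2s]$ in $[-\frac12,\frac12]$, one has both initial mass and weight at most $50s$. By (3), $\mu_t[x-s,x+s]\le104s$ at all times. By convexity, $p_t(x)-p_0(x)=O(s)$.

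Cut time into $O(s^{-2})$ pieces satisfying (9). Each has flux $O(s^3)$, and each concatenation in Lemma 6(i) adds $O(sa)=O(s^3)$. So $J_{0,n}(x)=O(s)$, and Lemma 6(iii) gives $|J_{0,n}(0)|\le O(s)+2a+o(1)$. Fix $a\le\frac12$ so small that this is below $1$ for large $r$. Both required bounds then hold.

It remains to rule out that the supposition fails. Stop at its first failure. Subtract a common linear function from the potentials so that $p_0(0)=0$. Each potential then has mean slope at most $3$ in absolute value on $[-\frac12,\frac12]$, so it is $4$-Lipschitz on $[-1,1]$. A reversed process is a process with the same absolute defects. After reversing time if necessary, we are therefore in the setting of Section 5.2, with $\ell=1/r$ and $|V_t-V_0|\le6$. The envelope changes by $o(1)$ per move.

*Step 2: Cheap cells.* Fix a small scale $\sigma$. For each active epoch $(i,j)$, choose a time $t_0$ that witnesses activity. Let $t_1,t_2,t_3$ be the first times at which $E(x_i)$ has risen above $E_{t_0}(x_i)$ by $20\rho\sigma^2$, $40\rho\sigma^2$, and $60\rho\sigma^2$. These times exist for all but four active epochs per index $i$. By (5), each of the three resulting time intervals raises the envelope by at least $\frac32\rho\sigma^2$ throughout $[x_i-4\sigma,x_i+4\sigma]$.

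Call $[x_i-5\sigma,x_i+5\sigma]\times[t_0,t_3]$ a *cell*. Its times lie in five consecutive epochs, so each point of space-time lies in $O(1)$ cells. By Lemma 7 and averaging, there are constants $c_1>0$ and $b\ge1$ such that, for every sufficiently small $\sigma$, at least $c_1\sigma^{-3}$ cells have weight at most $b\sigma^3$. Call these cells *cheap*.

*Step 3: Every cheap cell contains a substantial gap.* We claim that there is $\omega\in(0,\frac12)$, depending only on $b$, with the following property. Put $h=\omega\sigma$ and $d=\rho h^2$. Then each cheap cell has $\gamma_t(y)\ge d$ for some $|y-x_i|\le4\sigma$ and $t\in[t_0,t_2]$.

Suppose not. Since the envelope is monotone,
$$V_u\ge V_t-d\quad\text{on }[x_i-4\sigma,x_i+4\sigma]\qquad(t_0\le t\le u\le t_2). \tag{10}$$
Also $V_{t_1}(x_i)-V_{t_0}(x_i)\ge\rho\sigma^2$. Put $P=\rho\sigma/(2+2b)$, which is at least $\sigma^2$ for small $\sigma$. At some time $t_*\in[t_0,t_1]$, the interval $[x_i-\sigma,x_i+\sigma]$ has mass above $P$. Otherwise (9) would bound the rise by $(1+b)P\sigma=\rho\sigma^2/2$. On $Y=[x_i-2\sigma,x_i+2\sigma]$ we have $V_{t_2}\ge V_{t_*}+\rho\sigma^2$.

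Let $k$ be a large integer and $s=\sigma/(3k)$. Cut $[t_*,t_2]$ at times $u_0,u_1,\dots$ into at most $\lceil27bk^2\rceil$ pieces, each containing at most $k\lceil s^3G\rceil$ moves of the cell. Put $D_l=V_{u_{l+1}}-V_{u_l}$. We bound
$$S=\sum_l\int_Y(D_l)_+\,d\mu_{u_l}$$
from both sides.

For the upper bound, place $k$ disjoint windows of radius $s$ in each of $(x_i-3\sigma,x_i-2\sigma)$ and $(x_i+2\sigma,x_i+3\sigma)$. In each piece, some window on each side has at most $\lceil s^3G\rceil$ moves. If $h\le s$, its mass is at most $6\rho s$ by (5), so the flux at its center is at most $36\rho^2s^3$ in absolute value. Apply Lemma 6(iii) between these two centers. We have $D_l\ge-d$, and by (5) the mass within $3\sigma$ of $x_i$ is at most $13\rho\sigma$. Hence
$$\int_Y(D_l)_+\,d\mu_{u_l}\le72\rho^2s^3+26\rho\sigma d+o(1).$$
Summing over the pieces gives
$$S\le\rho^2\sigma^3\,O(b/k+bk^2\omega^2)+o(1). \tag{11}$$

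For the lower bound, the slopes of the supporting lines of $V_{t_*}$ on $[x_i-\sigma,x_i+\sigma]$ fill an interval of length above $P$. Let $p$ lie in its middle third, and put $m_l=\min_{y\in Y}(V_{u_l}(y)-py)$. At both ends of $Y$, the function $V_{u_0}(y)-py$ is at least $m_0+P\sigma/3$. Take $\omega$ so small that $d\le P\sigma/12$. By (10), whenever $m_l<m_0+P\sigma/4$, the minimum is attained at an interior point $y_l(p)$.

The final minimum is at least $m_0+\rho\sigma^2$, and $m_{l+1}-m_l\le D_l(y_l(p))$. Summing over the indices $l$ before $m_l$ first reaches $m_0+P\sigma/4$ therefore gives
$$\sum_l\big(D_l(y_l(p))\big)_+\ge P\sigma/4 .$$
For almost every $p$, the point $y_l(p)$ is an atom of $\mu_{u_l}$. The set of $p$ that select a given atom has length at most its mass. Integrating over $p$ yields
$$S\ge\frac{P^2\sigma}{12}=\frac{\rho^2\sigma^3}{48(1+b)^2}.$$
This contradicts (11) if we choose $k$ large, then $\omega$ small, and finally $r$ large.

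*Step 4: Charging the gaps.* Define a measure $\Theta$ on $[-1,1]\times\{1,\dots,n\}$. At time $t$, it consists of the density $(E_t-E_{t-1})/\rho$, together with an atom $1/G$ at the location of move $t$ if that lies in the window. The total mass is at most $4+12/\rho<5$. Neither $\Theta$ nor $\gamma$ depends on $\sigma$.

In a cheap cell the gap vanishes somewhere at time $t_0$. It is continuous in space and changes by $o(1)$ per move. By Step 3, there are $|y-x_i|\le4\sigma$ and $t\in[t_0,t_2]$ with $\gamma_t(y)=d+o(1)$. Let $u$ be the first later time with
$$|V_u(y)-V_t(y)|\ge d/4\qquad\text{or}\qquad E_u(y)-E_t(y)\ge d/4 .$$
By Step 2, $u\le t_3$. During $[t,u]$ the gap at $y$ lies in $[d/2,2d]$. By (5), the gap within $h/4$ of $y$ lies in $[d/5,5d]$, and the mass within $h$ of $y$ is at most $8\rho h$.

In the first case, $8\rho h\cdot h/40<d/4$, so by (9) the sub-box of radius $h/40$ at $y$ has weight above $(h/40)^3$. In the second case, (5) gives $E_u-E_t\ge d/11$ within $h/4$ of $y$, which contributes at least $h^3/22$ to $\Theta$. Summing over the cheap cells, which have bounded overlap, we obtain
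$$\Theta\{d/5\le\gamma\le5d\}\ge c_2\omega^3,$$
where $c_2>0$ does not depend on $\sigma$.

Apply this at more than $5/(c_2\omega^3)$ scales $\sigma$, each a tenth of the preceding one. The corresponding sets are disjoint, because $d$ drops by a factor of $100$ each time. For large $r$, this contradicts the bound on the total mass of $\Theta$. ∎

### A.6 Proof of Theorem 11

Consider the process of a stack with overhang $z>0$, and note that $z\le N$. Let $T=\max_tV_t$. This function is continuous and nonincreasing, and
$$\sum_i(X_i-x)_+\le T(x),\qquad T(0)\le Nz .$$
If $T(0)\le1$, then $z\le\frac32$. Otherwise put $T_k=2^{-k}T(0)$, and choose $0=\xi_0<\xi_1<\cdots$ with $T(\xi_k)=T_k$. Fix $k$, put $L=\xi_{k+1}-\xi_k$, and let $r\ge1$ satisfy $\delta r^8\le1$.

We claim that, for suitable absolute constants,
$$L^4r^\beta\le C_1T_k\quad\text{whenever }L\ge C_2r\text{ and either }r=1\text{ or }T_k/L^2\ge7r^{12}. \tag{12}$$

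Rescale the window of radius $L/2$ about $\xi_{k+1}$ to $[-1,1]$, and divide the potentials by $T_k$. They are convex, nonincreasing, nonnegative, and at most $1$ at $\xi_k$, so they become $1$-Lipschitz on the window. At its center the potential starts at $0$ and at some time equals $\frac12$. Section 5.2 thus applies with $a=\frac12$, $\ell=2/L$, and $\sigma=40r/L$.

For an active epoch $(i,j)$, take a witness $(x,t)$ with $\gamma_t(x)=0$. Let $t'$ be the earliest time such that $V_v(x)\ge V_t(x)-\rho\sigma^2$ for all $v\in[t',t]$. For these $v$, both $\gamma_v(x)$ and $E_t(x)-E_v(x)$ are at most $\rho\sigma^2$. By (5), the mass within $\sigma$ of $x$ is at most $6\rho\sigma$, and $v$ belongs to the epoch $(i,j-1)$ or $(i,j)$. In particular, $t'=0$ for at most two epochs per index $i$.

If $t'>0$, move $t'$ changes $V(x)$ by at most $6\rho\sigma\ell/4\le\rho\sigma^2/2$. Hence
$$V_t(x)-V_{t'}(x)>\rho\sigma^2/2>6\rho\sigma\cdot\sigma/20 .$$
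In the original units, the length $\sigma/20$ is $r$, and the mass $6\rho\sigma$ is at least $T_k/L^2$. Corollary 10 supplies $c_0r^{3+\beta}$ blocks near $x$ with indices in $(t',t]$. Each block is counted for $O(1)$ epochs. If $C_2$ is large, Lemma 7 therefore gives $\Omega(L^3r^\beta)$ blocks centered in the window. Each of them contributes at least $L/2$ to $\sum_i(X_i-\xi_k)_+\le T_k$. This proves (12).

Now suppose that $L\ge C_3r^6$ for a large absolute constant $C_3$. The case $r=1$ of (12) gives $T_k/L^2\ge L^2/C_1\ge7r^{12}$, so (12) also applies with the given $r$. In all cases, therefore,
$$\xi_{k+1}-\xi_k=O\big(r^6+(T_kr^{-\beta})^{1/4}\big).$$
The first $k$ with $T_k\le1$ is $O(\log 2N)$, and for this $k$ every center satisfies $X_i\le\xi_k+1$. Summation gives $z=O\big(r^6\log2N+(Nzr^{-\beta})^{1/4}\big)$, and hence
$$z=O\big(r^6\log2N+(Nr^{-\beta})^{1/3}\big).$$
Choose $r=\min(\delta^{-1/8},N^{1/24})$, where the first entry is infinite if $\delta=0$. Then $r\ge(\delta+1/N)^{-1/24}$ and $r^6\le N^{1/4}$. The theorem follows with $\alpha=\beta/72$. ∎
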